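# A Dichotomy of Loss Functions in Ordinal Classification with Monotonicity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how the loss function affects the difficulty of ordinal classification when the class distribution increases stochastically with the input. We prove that there are only two nontrivial cases. On every partially ordered input space and at every sample size, the minimax excess risk of a finite loss matrix is either zero, or comparable to that of two-class 0-1 loss, or comparable to that of three-class 0-1 loss. The constants depend on the matrix alone. For the usual ordinal losses, the two cases are separated exactly by the condition that Kotłowski and Słowiński found for monotonicity of the Bayes classifier. With $m$ attributes and an input density bounded above and below, the two rates are $n^{-1/\max(m,2)}$ and $n^{-1/(m+2)}$. One estimator of the class distribution attains them for all losses. We also determine the worst-case rate of the standard plug-in method, multiple isotonic regression, for every loss and all $m\ge3$. It is minimax optimal in the first case and has the slower order $n^{-1/(2m)}$ in the second. None of the bounds has a logarithmic gap.

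**Index Terms**—Ordinal classification, monotonicity constraints, stochastic dominance, loss functions, minimax rates, plug-in classifiers, isotonic distributional regression

## 1 Introduction

In credit rating, medical grading and similar tasks, one often knows the direction in which each attribute influences the outcome, and little else. The same data may then serve several purposes. One user wants the most probable grade, another wants a small absolute error, and a third may refer difficult cases to an expert. It is natural to ask how much the knowledge of monotonicity is worth to each of them, and whether one fitted model can serve them all.

Kotłowski and Słowiński [1] modeled this knowledge by stochastic dominance and characterized the ordinal losses whose Bayes classifier is always monotone. They compared two methods: the plug-in method based on multiple isotonic regression, and direct minimization of the empirical risk over all monotone classifiers. They showed that the two coincide for linear losses, and that the first is consistent for every loss when the input has a density. Their analysis gives no rates.

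Multiple isotonic regression is now widely known as isotonic distributional regression. Henzi et al. [2] showed that it minimizes many scoring rules on the training set. They proved its uniform consistency under partial orders and left rates open. For total orders, rates are given in [3]. For a single monotone function of $m\ge2$ variables, least squares attains the optimal squared error $n^{-1/m}$ up to logarithms [4], [5]. The optimal absolute error is $n^{-1/(m+2)}$ and is attained by block estimators [6], [7]. For binary classification with monotone classifiers, entropy bounds give excess risk $n^{-1/m}$ when $m\ge3$ and lose a logarithm when $m=2$ [5], [8]. Each of these rate results concerns a particular criterion.

The contribution of this paper is a solution for all finite losses, in three parts. First, we show that on any partial order, every nontrivial loss is statistically equivalent to 0-1 loss with either two or three classes (Theorem 1). The classifier is unrestricted here, so the distinction is not caused by forcing predictions to be monotone.

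Second, we find the two rates on the unit cube and construct one estimator whose plug-in classifiers attain them for every loss (Theorem 2). For 0-1 loss we also obtain the exact dependence on the number of classes.

Third, we find the rates of both methods of [1] (Theorems 3 and 4). For $m\ge3$, multiple isotonic regression is rate optimal for a nontrivial loss if and only if that loss belongs to the easier class. Table 1 summarizes the results.

**TABLE 1.** Order of the worst-case excess risk for an ordinal loss and $m\ge3$ attributes

| | Condition (3) holds, e.g., absolute or squared error | Condition (3) fails, e.g., 0-1 loss with $K\ge3$ |
|---|---|---|
| Minimax, attained in Section 4 | $n^{-1/m}$ | $n^{-1/(m+2)}$ |
| Multiple isotonic regression | $n^{-1/m}$ | $n^{-1/(2m)}$ |
| Direct method | $n^{-1/m}$ | $1$ |

Several ingredients come from elsewhere. Cells and neighboring decisions are standard in elicitation [9] and in the classification of partial monitoring games [10]. Regret reductions between ordinal and binary classification appear in [11]. Yang [12] compared the minimax rates of classification and estimation for other function classes. Our estimator resembles the intersection-of-intervals rule of [13], and the aim of serving many losses with one predictor is that of omniprediction [14]. Comparing an estimate with the true function at a shifted point follows [6], [7], where the exponents $1/m$ and $1/(m+2)$ already occur for estimation. To our knowledge, the dichotomy, the simultaneous optimality, and the rates of multiple isotonic regression for general losses are new.

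## 2 Problem Statement

Let $(\mathcal X,\succeq)$ be a measurable space with a partial order, and let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. We describe the distribution of $(x,y)$ by the input distribution $\mu$ and the functions $q_k(x)=P(y\ge k\mid x)$. The vector $q(x)=(q_2(x),\dots,q_K(x))$ lies in the simplex
$$\Delta=\{q:1\ge q_2\ge\dots\ge q_K\ge0\}.$$
As in [1], we assume throughout that the distribution is *monotonically constrained*: $x\succeq x'$ implies $q_k(x)\ge q_k(x')$ for all $k$.

A *loss* is any real matrix $L(y,a)$, where $a$ ranges over a finite set $\mathcal A$ of decisions. We identify decisions with equal columns. The conditional risk and the regret of $a$ are
$$\ell_a(q)=L(1,a)+\sum_{k=2}^K q_k\,[L(k,a)-L(k-1,a)],\qquad r_a(q)=\ell_a(q)-\min_b\ell_b(q).\tag{1}$$

A learning rule, possibly randomized, turns an i.i.d. sample $(x_i,y_i)_{i\le n}$ into a measurable classifier $\hat h:\mathcal X\to\mathcal A$. Given any nonempty family $\mathcal M$ of input distributions, the *minimax excess risk* is
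$$R_n(L)=\inf_{\hat h}\ \sup_{\mu\in\mathcal M,\ q}\ \mathbb E\int r_{\hat h(x)}(q(x))\,d\mu(x).\tag{2}$$
We write $R_n^{(2)}$ and $R_n^{(3)}$ for this quantity under 0-1 loss with two and three classes.

We call $L$ *ordinal* if $\mathcal A=\mathcal Y$, $L(y,y)=0$, $L(y,k)>0$ for $k\ne y$, and $L(y,k)$ does not decrease as $k$ moves away from $y$ on either side. By [1, Theorem 1], the Bayes classifier of an ordinal loss, with ties resolved downward, is monotone for all monotonically constrained distributions if and only if
$$L(y,k+1)-L(y,k)\ \text{ is nonincreasing in }y\text{ for every }k<K.\tag{3}$$

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. For a random variable $Z$, we write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

## 3 Two Classes of Loss Functions

In this section we define the property that separates the two classes and prove the dichotomy. All constants depend only on $L$.

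### 3.1 Neighboring Decisions

The *cell* of $a$ is the polytope $\Delta_a=\{q\in\Delta:r_a(q)=0\}$. We call $a$ *essential* if its cell has nonempty interior. The essential cells are closed and their union is dense, so they cover $\Delta$. Two essential decisions are *neighbors*, written $a\sim b$, if $\Delta_a\cap\Delta_b$ has dimension $K-2$. A loss is *trivial* if it has only one essential decision, in which case $R_n(L)=0$.

**Lemma 1.** *The following holds:*

1. *For every essential $a$ and every $q\in\Delta$, we have $r_a(q)\le C\sum_{b\sim a}(\ell_a(q)-\ell_b(q))_+$.*
2. *If $a\sim b$, there is a ball $O$ in the interior of $\Delta$, with center $q^\circ$, such that $\ell_a(q^\circ)=\ell_b(q^\circ)$ and $\min_d\ell_d=\min(\ell_a,\ell_b)$ on $O$. Moreover, for every decision $d$, either $r_d\ge c$ on $O$, or $\ell_d$ is a convex combination of $\ell_a$ and $\ell_b$.*

**Proof.** Fix $q^a$ in the interior of $\Delta_a$. Then $\ell_b(q^a)>\ell_a(q^a)$ for all $b\neq a$. For $q\notin\Delta_a$, the segment from $q^a$ to $q$ leaves $\Delta_a$ at a point $q'=(1-t)q^a+tq$, which also belongs to another essential cell $\Delta_b$. For almost every $q$, the segment avoids all intersections of cells of dimension below $K-2$, and then $b\sim a$. The equality $\ell_a(q')=\ell_b(q')$ reads
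$$(1-t)(\ell_b-\ell_a)(q^a)=t(\ell_a-\ell_b)(q).$$
Since $r_a$ is Lipschitz and vanishes at $q'$, we get $r_a(q)\le C(1-t)\le C(\ell_a-\ell_b)(q)$. Part 1 follows by continuity.

For part 2, take $q^\circ$ in the relative interior of $\Delta_a\cap\Delta_b$. The hyperplane $H=\{\ell_a=\ell_b\}$ has points of $\Delta$ strictly on both sides, so $q^\circ$ is interior to $\Delta$. If $r_d(q^\circ)>0$, then $r_d\ge c$ near $q^\circ$. Otherwise, the affine function $\ell_d-\ell_a$ vanishes at $q^\circ$ and is nonnegative on $H$ near $q^\circ$, so it vanishes on $H$. Thus $\ell_d=(1-t)\ell_a+t\ell_b$ for some real $t$. Each of $a$ and $b$ is optimal somewhere off $H$, which forces $t\in[0,1]$. A small enough ball has the stated properties. □

By part 1, every nontrivial loss has a pair of neighbors. Part 2 has two consequences. First, every essential decision other than $a,b$ has regret at least $c$ on $O$, since a proper convex combination can be optimal only on $H$. Second, there is a map $\sigma:\mathcal A\to\{a,b\}$ with
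$$r_{\sigma(d)}(q)\le C\,r_d(q)\qquad(d\in\mathcal A,\ q\in O).\tag{4}$$
Indeed, we send each convex combination to the decision with the larger weight, and the other decisions anywhere.

### 3.2 Locally Monotone Losses

We call $L$ *locally monotone* if, for all neighbors $a\sim b$, the function $L(\cdot,a)-L(\cdot,b)$ is nondecreasing or nonincreasing. By (1), this means that the gradient of $\ell_a-\ell_b$ does not have entries of both signs.

**Lemma 2.** *An ordinal loss is locally monotone if and only if it satisfies (3).*

**Proof.** Under (3), the difference of any two columns is monotone, by telescoping.

Conversely, label $k$ is the unique optimum at the point mass on $k$, so every label is essential. Consider the distribution on $\{k,k+1\}$ at which decisions $k$ and $k+1$ tie. Both of its weights are positive. A label $j<k$ is strictly worse than $k$ there, because $L(k,j)>0$ and $L(k+1,j)\ge L(k+1,k)$. Likewise, $j>k+1$ is strictly worse than $k+1$.

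The hyperplane $\{\ell_k=\ell_{k+1}\}$ passes through this distribution and through the interior of $\Delta$. Hence $k\sim k+1$. The difference in (3) is positive at $y=k$ and negative at $y=k+1$, so if it is monotone, it is nonincreasing. □

The definition also covers decisions that are not labels. Predicting an interval under a sum of two quantile losses is locally monotone, because the cell boundaries lie in hyperplanes $q_k=\text{const}$. In contrast, take absolute error with $K=3$ and allow abstention at a fixed cost in $(0,1)$. Abstention and label 2 are then neighbors, so this loss is not locally monotone.

### 3.3 The Dichotomy

**Theorem 1.** *For every nontrivial loss $L$ there is a constant $C_L$ such that, for every $(\mathcal X,\succeq)$, every $\mathcal M$ and every $n$,*
$$C_L^{-1}R_n^{(j)}\le R_n(L)\le C_LR_n^{(j)},$$
*where $j=2$ if $L$ is locally monotone, and $j=3$ otherwise.*

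**Proof.** We use an auxiliary *comparison problem* with two unknown monotone functions $f,g:\mathcal X\to[0,1]$. At each $x_i$, a fair coin selects one of them. We observe the coin and a bit whose mean is the value of the selected function. The task is to predict the sign of $f(x)-g(x)$, and a wrong prediction costs $|f(x)-g(x)|$. Let $S_n$ be the minimax expected cost. Recall that in the two-class problem with monotone class probability $f$, a wrong prediction has regret $|2f(x)-1|$.

*Upper bounds.* For each pair of neighbors, write
$$L(\cdot,a)-L(\cdot,b)=\kappa(\phi-\psi),$$
where $\kappa>0$ and $\phi,\psi:\mathcal Y\to[0,1]$ are nondecreasing. The functions $f=\mathbb E[\phi(y)\mid x]$ and $g=\mathbb E[\psi(y)\mid x]$ are monotone. Drawing a coin, and then a bit with mean $\phi(y_i)$ or $\psi(y_i)$, simulates the comparison problem exactly. We can therefore predict which of $a,b$ is better with expected cost arbitrarily close to $\kappa S_n$ or less, where a mistake costs $|\ell_a-\ell_b|$.

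If $L$ is locally monotone, we may instead write the difference as $\pm\kappa(2\phi-1)$. A bit with mean $\phi(y_i)$ then simulates the two-class problem, and $R_n^{(2)}$ replaces $S_n$.

It remains to combine these predictions, which may contain cycles. At a given $x$, direct each edge of the neighbor graph toward the decision predicted to be better. Let $e(x)$ be the total cost of the wrong edges. Choose $\hat h(x)$, by a fixed rule, from a strongly connected component with no outgoing edge.

Let $a$ be the truly best decision in that component. There is a simple directed path from $a$ to $\hat h(x)$, so $\ell_{\hat h(x)}\le\ell_a+e(x)$ at $q(x)$. A neighbor $b$ of $a$ either lies in the component or has its edge directed toward $a$. In both cases $\ell_a-\ell_b\le e(x)$. Lemma 1 gives $r_{\hat h(x)}(q(x))\le Ce(x)$. Hence $R_n(L)\le CS_n$ for every loss, and $R_n(L)\le CR_n^{(2)}$ for locally monotone losses.

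*Lower bounds.* Take neighbors $a,b$, and write $(\ell_a-\ell_b)(q)=\gamma\cdot(q-q^\circ)$ with $q^\circ$ from Lemma 1. After swapping $a,b$ if needed, some entry $\gamma_u$ is positive. Let $e_u$ be the corresponding unit vector. Fix $\varepsilon>0$ so small that all distributions below lie in $O$.

Given a two-class sample, replace each bit $z$ by a label drawn from $q^\circ+\varepsilon(2z-1)e_u/\gamma_u$. The new sample has conditional distribution
$$q(x)=q^\circ+\varepsilon(2f(x)-1)e_u/\gamma_u.$$
This is monotonically constrained, and $\ell_a-\ell_b=\varepsilon(2f-1)$. Running any rule for $L$ and applying $\sigma$ solves the two-class problem. By (4), $R_n^{(2)}\le CR_n(L)$.

If $L$ is not locally monotone, choose the neighbors so that $\gamma_u>0>\gamma_v$ for some $u,v$. Given a comparison sample, draw the label from $q^\circ+2\varepsilon ze_u/\gamma_u$ if the coin selected $f$, and from $q^\circ+2\varepsilon ze_v/|\gamma_v|$ otherwise. Now
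$$q(x)=q^\circ+\varepsilon f(x)e_u/\gamma_u+\varepsilon g(x)e_v/|\gamma_v|$$
is monotonically constrained, and $\ell_a-\ell_b=\varepsilon(f-g)$. As before, $S_n\le CR_n(L)$.

Thus $R_n(L)\asymp S_n$ for every loss that is not locally monotone. Three-class 0-1 loss is one of these by Lemma 2, so $S_n\asymp R_n^{(3)}$. □

## 4 Minimax Rates

From now on, $\mathcal X=[0,1]^m$ with the coordinatewise order, and $x=(x^1,\dots,x^m)$. The family $\mathcal M$ consists of all densities between $1/\Lambda$ and $\Lambda$, for a fixed $\Lambda\ge1$. Constants may depend on $m$, $\Lambda$ and $L$ unless stated otherwise.

We write $\mathbf 1=(1,\dots,1)$ and $[x,z]=\{x':x\preceq x'\preceq z\}$. A *diagonal* is a line $t\mapsto x+t\mathbf 1$ restricted to the cube, and integrals along it are taken in $t$. Reversing the order of both inputs and labels preserves the model, which we refer to as *symmetry*.

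Given an estimator $\hat q$, the *plug-in classifier* $\hat h(x)$ is any essential decision minimizing $\ell_a(\hat q(x))$ among essential decisions. For a pair of neighbors, let
$$F(x)=(\ell_a-\ell_b)(q(x)),\qquad \hat F(x)=(\ell_a-\ell_b)(\hat q(x)).$$
Lemma 1 and (1), respectively, give
$$r_{\hat h(x)}(q(x))\le C\sum_{a\sim b}|F(x)|\,1_{F(x)\hat F(x)\le0},\tag{5}$$
$$r_{\hat h(x)}(q(x))\le 2V_L\max_k|\hat q_k(x)-q_k(x)|,\tag{6}$$
where $V_L=\max_a\sum_k|L(k,a)-L(k-1,a)|$.

### 4.1 A Multiscale Estimator

Fix $x$. For $j\ge0$, let $t_j=2^{-j}$ and $Q_j^\pm=x\pm(t_j/2,t_j]^m$. These cubes are disjoint. Let $N_j^\pm$ be the number of training inputs in $Q_j^\pm$, and let $A_{jk}^\pm$ be the fraction of them with label at least $k$. Define
$$\pi_{jk}^+=A_{jk}^+-(N_j^+)^{-1/2},\qquad \pi_{jk}^-=A_{jk}^-+(N_j^-)^{-1/2},$$
both truncated to $[0,1]$. If the relevant cube is not contained in $\mathcal X$, set $\pi^+_{jk}=1$ or $\pi^-_{jk}=0$. If it is contained in $\mathcal X$ but holds no training input, set $\pi^+_{jk}=0$ or $\pi^-_{jk}=1$. The estimator is
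$$\hat q_k(x)=\min_{j\ge0}\ \max\{\pi^+_{jk},\pi^-_{0k},\dots,\pi^-_{jk}\}.\tag{7}$$

It is nonincreasing in $k$, so $\hat q(x)\in\Delta$. It has no tuning parameter, but it need not be monotone in $x$. For every $j$,
$$\min\{\pi^-_{jk},\pi^+_{0k},\dots,\pi^+_{jk}\}\le\hat q_k(x)\le\max\{\pi^+_{jk},\pi^-_{0k},\dots,\pi^-_{jk}\}.\tag{8}$$
The left inequality holds because each set in (7) shares an element with the set on the left.

The corrections $(N_j^\pm)^{-1/2}$ have the opposite sign to those of confidence bounds. As a result, every scale has a fixed chance of preventing an error. This is what removes the logarithm at $m=2$.

**Lemma 3.** *Let $\beta=n^{-1/\max(m,2)}$. With constants independent of $K$, the estimator (7) has the following properties:*

1. *For all $x$ and $k$, the integrals*
$$Z_k^+(x)=\int_{t>0}(\hat q_k(x)-q_k(x+t\mathbf 1))_+dt,\qquad Z_k^-(x)=\int_{t>0}(q_k(x-t\mathbf 1)-\hat q_k(x))_+dt,$$
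*taken within the cube, satisfy $\|Z_k^\pm(x)\|_2\le C\beta$.*
2. *For $x\in[t_j,1-t_j]^m$,*
$$\mathbb E\max_k\operatorname{dist}\big(\hat q_k(x),\,[q_k(x-t_j\mathbf 1),q_k(x+t_j\mathbf 1)]\big)\le C(nt_j^m)^{-1/2}.$$

**Proof.** We use only (8), which is symmetric, so it suffices to treat upward deviations.

For part 1, fix $\lambda\ge4$. Choose $\theta\in(0,1]$ so that $\varphi(t)=(\theta-q_k(x+t\mathbf 1))_+$, set to zero outside the cube, has integral $\lambda\beta$ over $t>0$. If no such $\theta$ exists, then $Z_k^+\le\lambda\beta$. Otherwise, $Z_k^+>\lambda\beta$ implies $\hat q_k(x)\ge\theta$.

The function $\varphi$ is nonincreasing, and $\lambda\beta\le\varphi(0)\le1$. Choose $J$ with $\lambda\beta/4<t_J\varphi(0)\le\lambda\beta/2$. Then $t_J\ge\beta$, and
$$\sum_{j\le J}t_j\varphi(t_j)\ge\int_{t_J}^\infty\varphi\ge\lambda\beta/2,\qquad nt_j^m\ge(t_j/\beta)^2\quad(j\le J).$$
By (8), if $\hat q_k(x)\ge\theta$, then either $\pi^-_{jk}\ge\theta$ for some $j\le J$, or $\pi^+_{jk}\ge\theta$ for all $j\le J$.

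Conditionally on the inputs, these variables are independent. Hoeffding's inequality and the bound $2(z-1)_+^2\ge z^2-2$ for $z\ge0$ give the conditional bounds
$$P(\pi^-_{jk}\ge\theta)\le e^{2-N_j^-\varphi(0)^2},\qquad P(\pi^+_{jk}\ge\theta)\le e^{-2-2N_j^+\varphi(t_j)^2}\ \text{ if }\varphi(t_j)>0.$$
For counts $N_j$ of disjoint sets $Q_j$ and numbers $d_j\in[0,2]$, the multinomial formula gives $\mathbb Ee^{-\sum d_jN_j}\le e^{-cn\sum d_j\mu(Q_j)}$. The first alternative therefore has probability at most
$$\sum_{j\le J}e^{2-c(t_j\varphi(0)/\beta)^2}\le Ce^{-c\lambda}.$$
The second has probability at most
$$\exp\Big(-\sum_{j\le J,\ \varphi(t_j)>0}\big[2+c(t_j\varphi(t_j)/\beta)^2\big]\Big)\le\exp\Big(-c\sum_{j\le J}t_j\varphi(t_j)/\beta\Big)\le e^{-c\lambda}.$$
Thus $Z_k^+/\beta$ has an exponential tail.

For part 2, consider one of the cubes $Q\subseteq\mathcal X$, with count $N$ and fractions $A_k$. Put
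$$\xi(Q)=\max_k|A_k-P(y\ge k\mid x\in Q)|+N^{-1/2},$$
with $\xi(Q)=1$ if $N=0$. Given $N$, the labels in $Q$ are i.i.d. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\xi(Q)\le C\,\mathbb E(1+N)^{-1/2}\le C(n\mu(Q))^{-1/2}$. By (8) and monotonicity,
$$\hat q_k(x)\le q_k(x+t_j\mathbf 1)+\xi(Q_j^+)+\sum_{i\le j,\ Q_i^-\subseteq\mathcal X}\xi(Q_i^-).$$
The expectations are bounded by a geometric series, which proves the claim. □

### 4.2 The Two Rates

**Theorem 2.** *For every nontrivial loss and every $m\ge1$,*
$$R_n(L)\asymp\begin{cases}n^{-1/\max(m,2)}&\text{if }L\text{ is locally monotone},\\ n^{-1/(m+2)}&\text{otherwise.}\end{cases}$$
*For 0-1 loss with $K\ge3$ classes,*
$$R_n(L)\asymp\min\{1,(K^m/n)^{1/(m+2)}\},$$
*with constants independent of $K$. The plug-in classifiers of the single estimator (7) attain all these rates.*

**Proof.** *Upper bounds.* Let $L$ be locally monotone. Order a pair of neighbors so that the gradient $\gamma$ of $\ell_a-\ell_b$ is nonnegative. If $\hat F(x)\ge0$, then
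$$H(x):=\int_{t>0}(-F(x+t\mathbf 1))_+dt\le\sum_k\gamma_kZ_k^+(x).$$
By Lemma 3, $P(\hat F(x)\ge0)\le\min\{1,C\beta^2/H(x)^2\}$. Along a diagonal, $H$ is absolutely continuous with derivative $-(-F)_+$. Hence, on each diagonal,
$$\int(-F)_+\,P(\hat F\ge0)\,dt\le\int_0^\infty\min\{1,C\beta^2/H^2\}\,dH\le C\beta.$$
The region $F>0$ is symmetric. Integrating over diagonals and using (5) proves the first upper bound.

For an arbitrary loss, take $t=t_j$. The integral of $q_k(x+t\mathbf 1)-q_k(x-t\mathbf 1)$ over $[t,1-t]^m$ is at most $2mt$, because the two terms cancel on the overlap of the shifted cubes. The rest of $\mathcal X$ has volume at most $2mt$. By (6) and Lemma 3, the excess risk is at most
$$CV_L\min\{1,\ Kt+(nt^m)^{-1/2}\},$$
with $C$ independent of $K$ and $L$. Choose $t\asymp(K^2n)^{-1/(m+2)}$, and note that $V_L\le2$ for 0-1 loss.

*Lower bounds.* By Theorem 1, it suffices to treat 0-1 loss. Let $\mu$ be uniform. We use Assouad's method [15] in the following form. Suppose that disjoint regions carry freely chosen signs, and that flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $C$. Suppose also that, in each region, no decision has regret below $\delta$ under both signs. Then the minimax excess risk is at least $c\delta$ times the total volume of the regions.

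For an integer $G$, partition $\mathcal X$ into grid cubes according to the vector $(\lceil Gx^s\rceil)_{s\le m}$, and define the *rank*
$$\operatorname{rk}(x)=\sum_{s=1}^m\lceil Gx^s\rceil.\tag{9}$$
Points in distinct grid cubes of equal rank are incomparable. Some rank contains at least $G^{m-1}/m$ grid cubes of positive volume.

For $K=2$, take $G=\lceil n^{1/m}\rceil$. Let $q_2$ equal $0$ below that rank, $1$ above it, and $1/2\pm1/4$ on each of its cubes. This gives the bound $cn^{-1/m}$. The two constant functions $1/2\pm1/(4\sqrt n)$ give $cn^{-1/2}$.

For $K\ge3$, put
$$M=\lfloor K/3\rfloor,\quad G=\max\{M,\lceil(nM^2)^{1/(m+2)}\rceil\},\quad T=\lceil(mG+1)/M\rceil,\quad\delta=\frac1{24T}.$$
Split the ranks $0,\dots,mG$ into at most $M$ consecutive runs of length at most $T$. Give successive runs successive disjoint triples of labels. Consider a grid cube with sign $\epsilon$ whose rank has position $j\in\{0,\dots,T-1\}$ in its run. Assign to its triple the probabilities
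$$\big(\tfrac13-2w,\ \ \tfrac13+w-\epsilon\delta,\ \ \tfrac13+w+\epsilon\delta\big),\qquad w=(2j+1)\delta.$$
The distribution is monotonically constrained for every choice of signs. The sign determines the mode, and every other label has regret at least $2\delta$. All three probabilities are at least $1/6$, so a flip has divergence at most $CnG^{-m}\delta^2\le C$. Finally, $\delta\asymp M/G\asymp\min\{1,(K^m/n)^{1/(m+2)}\}$. □

## 5 Multiple Isotonic Regression

We now turn to the plug-in method of [1]. For each $k$, let $y_{ik}=1_{y_i\ge k}$. Let $\hat q_k:\mathcal X\to[0,1]$ be any monotone function minimizing $\sum_i(y_{ik}-\hat q_k(x_i))^2$, chosen measurably. Thus every extension beyond the training set is allowed. Throughout this section, $m\ge3$ and $\tau=n^{-1/m}$.

**Theorem 3.** *For every nontrivial loss, the worst-case expected excess risk of the plug-in classifier of multiple isotonic regression has order $n^{-1/m}$ if the loss is locally monotone, and order $n^{-1/(2m)}$ otherwise.*

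The proof occupies the rest of the section. For general losses this classifier need not minimize the empirical risk, so uniform convergence is not enough. We need local information about the fitted functions.

### 5.1 Local Properties of Isotonic Regression

Call a set *order-convex* if it is the intersection of an upper and a lower set. Put $q_1=1$ and $y_{i1}=1$. For an axis-parallel box $Q\subseteq\mathcal X$, define
$$\Gamma(Q)=\max_{1\le k\le K}\ \sup_S\Big|\sum_{x_i\in S}y_{ik}-n\int_Sq_k\,d\mu\Big|,$$
where $S$ ranges over the order-convex subsets of $Q$. The following bound is of a standard type [5], [16]. A proof is given in the Appendix.

**Lemma 4.** *For every $p\ge1$, $\|\Gamma(Q)\|_p\le C_p(1+n\operatorname{vol}Q)^{1-1/m}$.*

Fix $k$, and write $f=q_k$, $\hat f=\hat q_k$ and $U_\theta=\{\hat f\ge\theta\}$. For every lower set $W$ and upper set $V$,
$$\sum_{x_i\in U_\theta\cap W}(y_{ik}-\theta)\ge0,\qquad\sum_{x_i\in V\setminus U_\theta}(y_{ik}-\theta)\le0.\tag{10}$$
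These classical inequalities [17] follow from optimality of the fit. Slightly lowering the fitted values on $U_\theta\cap W$, or slightly raising them on $V\setminus U_\theta$, preserves monotonicity on the sample.

For $\theta\in[0,1]$, define the signed measure
$$\nu_\theta(S)=\sum_{x_i\in S}(y_{ik}-\theta)-n\int_S(f-\theta)\,d\mu.$$
Then $|\nu_\theta(S)|\le2\Gamma(Q)$ for order-convex $S\subseteq Q$. The first inequality in (10) becomes
$$n\int_{U_\theta\cap W}(\theta-f)\,d\mu\le\nu_\theta(U_\theta\cap W).\tag{11}$$

**Lemma 5.** *Let $x\preceq z$ and $N=n\operatorname{vol}[x,z]>0$. For every $p\ge1$, both $\|(\hat f(x)-f(z))_+\|_p$ and $\|(f(x)-\hat f(z))_+\|_p$ are at most $C_pN^{-1/m}$.*

**Proof.** By symmetry we treat the first quantity, and we may assume $N\ge1$. For $j\in\mathbb Z^m$, let
$$Q_j=\Big\{x'\in\mathcal X:\ 2^{j_s-1}<\frac{z^s-x'^s}{z^s-x^s}\le2^{j_s}\ \text{ for all }s\Big\}.$$
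Put $\bar j=\sum_sj_s$, $j^-=\sum_s(-j_s)_+$ and $w_j=2^{-j^-}$. The function $w$ equal to $w_j$ on $Q_j$ and zero elsewhere is nonincreasing, so its superlevel sets are lower sets.

Suppose $\alpha=\hat f(x)-f(z)>0$, and take $\theta=\hat f(x)$. Let $\mathcal J$ be the set of $j$ for which $Q_j$ meets $U_\theta$. It contains $0$, since $x\in Q_0$. If $j\in\mathcal J$, the box $Q_{j-\mathbf 1}$ lies between a point of $U_\theta$ and $z$. It is therefore contained in $U_\theta$ and is not cut by the boundary of $\mathcal X$. In particular, $n\mu(Q_{j-\mathbf 1})\ge cN2^{\bar j}$. Also $w_{j-\mathbf 1}\ge2^{-m}w_j$.

Since $\theta-f\ge\alpha$ wherever $w>0$, integrating (11) over the superlevel sets of $w$ gives
$$c\alpha N\sum_{j\in\mathcal J}w_j2^{\bar j}\le2\sum_{j\in\mathcal J}w_j\Gamma(Q_j).$$
The sum on the left is at least $\max\{1,w_j2^{\bar j}\}$ for each $j\in\mathcal J$. With $M_j=\max\{j^-,\bar j\}$, we obtain
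$$\alpha N\le C\sum_{j\in\mathbb Z^m}2^{-M_j}\Gamma(Q_j).$$
By Lemma 4, the $p$-norm of the $j$th term is at most $C_pN^{1-1/m}2^{-M_j/m}$. These bounds are summable, because $\sum_s|j_s|=\bar j+2j^-\le3M_j$. □

The next lemma bounds the cost of misplacing a single level set inside a small cube.

**Lemma 6.** *Let $B\subseteq\mathcal X$ be a cube of side $t$ with upper corner $z$, and suppose $z+t\mathbf 1\in\mathcal X$. For every fixed $\theta$,*
$$\Big\|\int_{B\cap U_\theta}(\theta-f)_+\,dx\Big\|_2\le C\tau t^{m-1}.$$

**Proof.** We may assume $\theta\in[0,1]$ and $t\ge\tau$, since otherwise the claim is trivial. Let $A$ be the set of $x\in B\cap U_\theta$ such that $f(x)<\theta$ and $x-te_s\notin U_\theta$ for all $s\le m$. Let $W$ be the lower set generated by $A$.

If $x'\in U_\theta$ and $x'\preceq x\in A$, then $x'^s>x^s-t$ for all $s$. Thus $U_\theta\cap W$ lies in the fixed box $B'=[z-2t\mathbf 1,z]\cap\mathcal X$. Since $f<\theta$ on $W$, (11) gives
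$$\int_A(\theta-f)\,d\mu\le2\Gamma(B')/n.$$
The 2-norm of the right side is at most $C\tau t^{m-1}$.

For the remaining points, fix $s$ and a diagonal. Let $I$ be the integral of $(\theta-f(x))_+1_{x-te_s\in U_\theta}$ along the part of the diagonal in $B$. For $\lambda>0$, choose a point $x_\lambda$ of this segment above which the integral of $(\theta-f)_+$ along the segment equals $\lambda\tau$. This point is deterministic. If it does not exist, then $I\le\lambda\tau$.

If $I>\lambda\tau$, then $x_\lambda-te_s\in U_\theta$, because $U_\theta$ is an upper set. Consequently,
$$\lambda\tau\le\int_0^t\big(\hat f(x_\lambda-te_s)-f(x_\lambda+u\mathbf 1)\big)_+du.$$
By Lemma 5 and Minkowski's inequality, the 4-norm of the right side is at most
$$C\tau\int_0^t(tu^{m-1})^{-1/m}du\le C\tau.$$
So $P(I>\lambda\tau)\le C\lambda^{-4}$ and $\|I\|_2\le C\tau$. The diagonals meeting $B$ have cross-section $Ct^{m-1}$. Integrating over them and summing over $s$ completes the proof. □

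### 5.2 Locally Monotone Losses

The lower bound in this case comes from Theorem 2. By (5) and symmetry, it suffices to prove
$$\mathbb E\int|F|\,1_{F<0\le\hat F}\,dx\le C\tau\tag{12}$$
for a pair of neighbors with nonnegative gradient $\gamma$.

On $\{F<0\}$, define the distance to the decision boundary by
$$\delta(x)=\sup\{u\ge0:\ x+u\mathbf 1\in\mathcal X,\ F(x+u\mathbf 1)<0\}.$$
Both $\delta$ and $|F|$ are nonincreasing there. On each diagonal, the points with $|F(x)|\delta(x)\le\tau$ therefore contribute at most $\tau$ to (12).

We cover the other points as follows. Let $\mathcal B$ be the family of dyadic cubes $B$, of any side $t$, that contain a point $x$ with
$$F(x)<0,\qquad 4t\le\delta(x)<8t,\qquad|F(x)|\delta(x)>\tau.\tag{13}$$
For such a cube with upper corner $z$, put $z_B=z+t\mathbf 1$. Since $z_B\preceq x+2t\mathbf 1$, we have $z_B\in\mathcal X$ and $F(z_B)<0$. Let $\omega_B=t|F(z_B)|/\tau$.

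*The contribution of one cube.* By Lemma 5, the variable
$$Z=(t/\tau)\max_k(\hat q_k(z)-q_k(z_B))_+$$
satisfies $\|Z\|_8\le C$. Suppose $\hat F(x')\ge0$ at a point $x'\in B$. Then
$$\sum_k\gamma_k(\hat q_k(x')-q_k(z_B))\ge\omega_B\tau/t>0,$$
while each difference in the sum is at most $Z\tau/t$.

Put $\theta_{kl}=q_k(z_B)-l\tau/t$ and $I=1+\lfloor C_1Z\rfloor$, with $C_1$ large in terms of $\gamma$. It follows that $I\ge\omega_B$, and that $\hat q_k(x')\ge\theta_{kI}$ whenever $\gamma_k>0$. Moreover,
$$|F(x')|=|F(z_B)|+\sum_k\gamma_k(q_k(z_B)-q_k(x'))\le\frac{CI\tau}t+\sum_k\gamma_k(\theta_{kI}-q_k(x'))_+.$$
We integrate over such $x'$, split according to the value of $I$, and apply the Cauchy–Schwarz inequality with Lemma 6. Since $P(I=l)\le Cl^{-8}$,
$$\mathbb E\int_B|F|\,1_{\hat F\ge0}\,dx\le C\tau t^{m-1}\sum_{l\ge\max(1,\omega_B)}l\,P(I=l)^{1/2}\le\frac{C\tau t^{m-1}}{\max(1,\omega_B)}.\tag{14}$$

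*Summation over cubes.* The diagonals meeting $B$ have cross-section proportional to $t^{m-1}$. Hence (12) follows from (14) once we show that, on each diagonal, the sum of $1/\max(1,\omega_B)$ over the cubes of $\mathcal B$ that it meets is bounded.

Let a diagonal meet $B$ at $x'$, and let $x$ be as in (13). From $x'\preceq x+t\mathbf 1$ and $x\preceq x'+t\mathbf 1$, we get $3t\le\delta(x')<9t$. So the diagonal meets at most $C$ cubes of $\mathcal B$ of each side.

Let $\varphi(u)$ be the value of $|F|$ at the point of this diagonal where $\delta=u$, and set $\varphi(u)=\infty$ if that point would lie outside $\mathcal X$. This function is nondecreasing. The point at distance $10t$ lies below $x$, and the point at distance $t$ lies above $z_B$. Therefore
$$\varphi(10t)>\frac\tau{8t},\qquad\varphi(t)\le\frac{\omega_B\tau}t.$$
Take any finite collection of cubes of $\mathcal B$ met by the diagonal, with smallest side $t_0$. A cube in it with side $t\ge10t_0$ satisfies
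$$\omega_B\ge t\varphi(10t_0)/\tau>t/(8t_0).$$
The required sum is thus bounded by a constant plus a geometric series. This proves (12).

### 5.3 All Other Losses

For $x\in[t,1-t]^m$, Lemma 5 gives
$$\mathbb E|\hat q_k(x)-q_k(x)|\le q_k(x+t\mathbf 1)-q_k(x-t\mathbf 1)+C\tau/t.$$
As in the proof of Theorem 2, the excess risk is at most $C(t+\tau/t)$. Taking $t=\sqrt\tau$ proves the upper bound $Cn^{-1/(2m)}$.

For the lower bound, we show that isotonic regression overshoots near the upper corner of a flat region.

**Lemma 7.** *Let $\mu$ be uniform and $\eta>0$. There are constants $\varepsilon\in(0,1/2]$ and $c_0,C_0>0$ with the following property. Suppose that $[z-2\rho\mathbf 1,z+2\rho\mathbf 1]\subseteq\mathcal X$, $n\rho^m\ge C_0$ and $\theta\in[\eta,1-\eta]$. Suppose that $f=\theta$ on $[z-2\rho\mathbf 1,z]$, and that $f\ge\theta+C_0\tau/\rho$ at all other points dominating $z-2\rho\mathbf 1$. Then*
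$$P\big(\hat f(z-\varepsilon\rho\mathbf 1)\ge\theta+c_0\tau/\rho\big)\ge1/2.$$

**Proof.** Put $N=n\rho^m$, so that $\tau/\rho=N^{-1/m}$. Let
$$Q=[z-\rho\mathbf 1,z-\varepsilon\rho\mathbf 1],\qquad Q'=[z-\rho\mathbf 1,z+\varepsilon\rho\mathbf 1],\qquad U=U_{\theta+c_0\tau/\rho}.$$
Divide $Q$ into $\lfloor N^{1/m}\rfloor^m$ congruent cubes, and fix a rank containing at least $cN^{1-1/m}$ of them. Select all cubes of higher rank, together with the cubes of this rank on which the sum of $y_{ik}-\theta$ is positive. Let $V$ be the upper set they generate. Then $V\cap Q$ is the union of the selected cubes. Put
$$S=\sum_{x_i\in V\cap Q}(y_{ik}-\theta).$$

The cubes of higher rank contribute zero to $\mathbb ES$. Each cube of the fixed rank has probability at least $c$ of containing exactly one observation and having $y_{ik}=1$ there. Hence $\mathbb ES\ge4c_1N^{1-1/m}$, where $c_1>0$ does not depend on $\varepsilon$. Replacing one observation changes $S$ by at most 2, and only if the old or the new input lies in $Q$. The Efron–Stein inequality gives $\operatorname{Var}S\le4N$.

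Choose $\varepsilon$ and $c_0$ small, and then $C_0$ large. Each of the following events then has probability at least $7/8$:

1. $S\ge3c_1N^{1-1/m}$. This follows from Chebyshev's inequality and $m\ge3$.
2. $|\nu_\theta(E\cap(Q'\setminus Q))|\le c_1N^{1-1/m}$ for every order-convex $E$. This follows from Lemma 4, since $Q'\setminus Q$ is a disjoint union of $m$ boxes of volume at most $C\varepsilon\rho^m$.
3. $Q'$ contains at most $c_1N/c_0$ observations. This is Markov's inequality.
4. All $m$ points $p_s=z-\rho\mathbf 1+(1+\varepsilon)\rho e_s$ belong to $U$. Indeed, $f(p_s-\varepsilon\rho\mathbf 1/2)\ge\theta+C_0\tau/\rho$, and Lemma 5 bounds the expected shortfall of $\hat f(p_s)$ from this value by $C\tau/(\varepsilon\rho)$.

Suppose all four events hold, but $z-\varepsilon\rho\mathbf 1\notin U$. Then $Q$ is disjoint from $U$, and event 4 gives $V\setminus U\subseteq Q'$. Since $f\ge\theta$ on $Q'$, events 1–3 give
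$$\sum_{x_i\in V\setminus U}(y_{ik}-\theta-c_0\tau/\rho)\ge(3c_1-c_1-c_1)N^{1-1/m}>0.$$
This contradicts (10). □

We must still prevent the errors of the different $\hat q_k$ from canceling. Let $L$ fail to be locally monotone. Choose neighbors with $(\ell_a-\ell_b)(q)=\gamma\cdot(q-q^\circ)$ and $\gamma_u>0>\gamma_v$. Shrink the ball $O$ of Lemma 1 so that all coordinates of its points lie in some interval $[\eta,1-\eta]$.

Let $\mu$ be uniform. For an integer $G$, use the rank (9) and its shifted version $\operatorname{rk}'(x)=\sum_s\lceil Gx^s-1/2\rceil$. For small constants $\kappa>0$ and $\zeta\in(0,1/8]$, put
$$\rho=\zeta/G,\qquad\xi=\gamma_uc_0\tau/(2\rho),$$
and define
$$q_u(x)=q_u^\circ+\frac{\kappa\operatorname{rk}(x)/G-\xi}{\gamma_u},\qquad q_v(x)=q_v^\circ+\frac{\kappa\operatorname{rk}'(x)}{G|\gamma_v|},\qquad q_k=q_k^\circ\quad(k\ne u,v).$$
These functions are monotone. Take $G=\lfloor c_2\tau^{-1/2}\rfloor$, with $c_2$ so small in terms of $\kappa,\zeta$ that the jumps $\kappa/(G\gamma_u)$ of $q_u$ exceed $C_0\tau/\rho$. Then $\xi\asymp\sqrt\tau$ and $n\rho^m\to\infty$. For small $\kappa$ and large $n$, all values $q(x)$ lie in $O$.

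Let $z$ be an interior vertex of the grid, and let $x\in[z-\varepsilon\rho\mathbf 1,z]$. Here the two ranks agree, so $F(x)=-\xi$. By Lemma 7 and monotonicity of $\hat q_u$,
$$P\big(\gamma_u(\hat q_u(x)-q_u(x))\ge2\xi\big)\ge1/2.$$
Because of the shift, every other $q_k$ is constant on $[x-\mathbf 1/(4G),x+\mathbf 1/(4G)]$. Lemma 5 gives
$$\mathbb E\sum_{k\ne u}|\gamma_k|\,|\hat q_k(x)-q_k(x)|\le C\tau G\le C\zeta\xi,$$
with $C$ independent of $\zeta$. We fix $\zeta$ so that this sum is below $\xi$ with probability at least $3/4$.

It follows that $P(\hat F(x)>0)\ge1/4$. On this event, the plug-in classifier chooses an essential decision other than $a$. By Lemma 1, its regret is at least $\xi$ for large $n$. The points $x$ considered have total volume $(G-1)^m(\varepsilon\rho)^m\ge c$, so the expected excess risk is at least $c\xi\asymp n^{-1/(2m)}$. Theorem 2 covers the finitely many remaining values of $n$. This completes the proof of Theorem 3. □

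## 6 The Direct Method

The last row of Table 1 follows by standard arguments from the tools above.

**Theorem 4.** *Let $m\ge3$, let $L$ be ordinal, and let $\hat h$ minimize the empirical risk over all monotone classifiers. Its worst-case expected excess risk has order $n^{-1/m}$ if (3) holds, and is bounded away from zero otherwise.*

**Proof.** For monotone $h$, each set $\{h=k\}$ is order-convex. The empirical and true risks of $h$ therefore differ by at most $C\Gamma(\mathcal X)/n$. Under (3) the Bayes classifier is monotone, so Lemma 4 gives the upper bound. Theorem 2 gives the lower bound.

If (3) fails, Lemma 2 provides neighbors $a<b$ for which the gradient of $\ell_a-\ell_b$ has an entry $\gamma_v<0$. Let $\mu$ be uniform. For a small fixed $\varepsilon$, set $q=q^\circ-\varepsilon e_v$ on $\{x^1\le1/2\}$ and $q=q^\circ+\varepsilon e_v$ elsewhere. The unique optimal label is $b$ on the first half and $a$ on the second. For $0<x^1\le1/2$, a monotone classifier errs at $x$ or at $x+e_1/2$, and each error has regret at least $c$. □

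## 7 Conclusions

Condition (3) was introduced in [1] to decide when the Bayes classifier is monotone. We have shown that it also governs how much data is needed. Its local form divides all nontrivial finite losses into two classes. Within each class, all losses have the same minimax risk up to constants, on every partial order and at every sample size.

With $m\ge3$ attributes, excess risk $\varepsilon$ requires on the order of $\varepsilon^{-m}$ observations in the first class and $\varepsilon^{-(m+2)}$ in the second. The loss need not be known at training time, since one estimate of the class distribution achieves both. Multiple isotonic regression achieves the first, including for losses under which it differs from the direct method. For the second class it needs on the order of $\varepsilon^{-2m}$ observations in the worst case.

The explicit rates assume a density bounded above and below, and we have not tracked the dependence of their constants on $m$. The exact rates of multiple isotonic regression for $m=2$, where Lemma 4 acquires a logarithm, are not determined here.

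## Appendix: Proof of Lemma 4

Put $N=n\operatorname{vol}Q$ and fix $k$. An order-convex subset of $Q$ is a difference of two nested upper sets of $Q$, so it suffices to consider upper sets $U$.

Ignoring a null set, divide $Q$ into $2^{jm}$ congruent half-open boxes. Let $U_j$ be the union of the boxes contained in $U$, and let $U^j$ be the union of those meeting $U$. Each diagonal chain of boxes contains at most one box of $U^j\setminus U_j$, and there are at most $m2^{j(m-1)}$ such chains. Hence
$$n\mu(U^j\setminus U_j)\le CN2^{-j}.$$

Both $U_j$ and $U^j$ are upper sets of the grid. Each of the $2^{j(m-2)}$ parallel planar slices of such a set is described by a lattice path of length $2^{j+1}$. So there are at most $\exp(C2^{j(m-1)})$ possibilities for $U^j\setminus U_j$, and likewise for its subset $U_{j+1}\setminus U_j$.

Apply Bernstein's inequality and a union bound to these sets. The largest deviation from the mean, both for the sum of $y_{ik}$ and for the number of observations, has $p$-norm at most
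$$b_j=C_p\Big(\sqrt{N2^{j(m-2)}}+2^{j(m-1)}\Big).$$

Choose $J\ge0$ with $2^J\asymp(1+N)^{1/m}$. Decompose $U$ into $U_0$, the sets $U_{j+1}\setminus U_j$ for $j<J$, and a remainder contained in $U^J\setminus U_J$. The deviation on the remainder is at most the larger of the observed and expected numbers of observations in $U^J\setminus U_J$. The total $p$-norm is therefore at most
$$C\sum_{j\le J}b_j+CN2^{-J}\le C_p(1+N)^{1-1/m},$$
where the geometric sums are dominated by their last terms because $m\ge3$. □
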